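# On the Complexity of Attainment in Minimizing a Ratio of Two Quadratic Functions

Claude

*Autonomous unpublished manuscript*

A ratio of two quadratic functions need not attain its infimum under quadratic constraints. Beck and Teboulle gave a sufficient condition for attainment, and we establish limits on how far it can be sharpened or made explicit. For total least squares with nonnegative unknowns, deciding attainment is $\mathrm{P}^{\mathrm{NP}}$-complete, even for sparse data with entries $0,\pm1$. Unconditionally, a Boolean combination of eigenvalue comparisons of polynomial order and degree needs exponential size to characterize it. Checking the sufficient condition takes polynomial time for linear constraints that are kept linear. It is NP-complete for two-sided linear constraints written as quadratic ones, and $\mathrm{P}^{\mathrm{NP}}$-complete when all products of linear constraints are added. Both questions are $\exists\mathbb R$-complete under bounds on Euclidean seminorms. For arbitrary feasible quadratic constraints they are polynomially equivalent and $\mathrm{P}^{\exists\mathbb R}$-hard.

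## 1. Introduction

This paper is concerned with the existence of an optimal solution to the problem

$$\text{(QCRQ)}\qquad \inf_{\mathbf x\in X}\ f(\mathbf x)=\frac{f_1(\mathbf x)}{f_2(\mathbf x)},\qquad X=\{\mathbf x\in\mathbb R^n: g_i(\mathbf x)\le 0,\ i=1,\dots,m\},$$

where $f_1,f_2,g_i$ are quadratic, $X$ is nonempty, and the homogenization of $f_2$ is positive definite. The main example is total least squares (TLS), where $f(\mathbf x)=\|\mathbf{Ax}-\mathbf b\|^2/(\|\mathbf x\|^2+1)$. The infimum is always finite, but it need not be attained.

Beck and Teboulle [5] proved that it is attained if the values of two homogeneous problems satisfy a strict inequality, called (BT) below. For bounds on seminorms they deduced (BT) from a single comparison of eigenvalues, extending the conditions in [4, 9]. They also showed that (BT) holds more often when two-sided linear constraints are written in quadratic form, and they noted that it appears hard to verify in general. These results raise two questions. Can the condition be improved to a usable characterization of attainment? What does a better representation of the constraints cost?

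Characterizations through semidefinite programming are known for one ellipsoidal constraint [22] and for one two-sided quadratic constraint [16]. The closest lower bounds are those of Ahmadi and Zhang [2]. They proved that testing attainment is strongly NP-hard for a quartic objective over a polyhedron, and for a linear objective under quadratic constraints. In contrast, a quadratic function that is bounded below on a polyhedron always attains its infimum [8].

We go beyond NP-hardness and determine the exact complexity for the linear and seminorm constraints studied in [5]. Here $\Delta_2^p=\mathrm P^{\mathrm{NP}}$.

| Constraints | Checking (BT) | Deciding attainment |
|---|---|---|
| linear, kept linear | in P | $\Delta_2^p$-complete |
| two-sided linear, in quadratic form | NP-complete | NP-complete |
| linear, with all pairwise products | $\Delta_2^p$-complete | $\Delta_2^p$-complete |
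| bounds on Euclidean seminorms | $\exists\mathbb R$-complete | $\exists\mathbb R$-complete |
| arbitrary quadratic | $\mathrm P^{\exists\mathbb R}$-hard | equivalent to checking (BT) |

Section 2 contains the definitions. The main lower bounds are in Section 3 and concern TLS with the single requirement $\mathbf x\ge\mathbf 0$. They include an example in which the solution appears and disappears exponentially often as one entry of $\mathbf A$ increases. Section 4 completes the first three rows of the table. Section 5 treats the last two rows and raises the lower bound of [2] for quadratic constraints from NP to $\mathrm P^{\exists\mathbb R}$. For the last row we do not obtain completeness for a standard class.

**Notation.** Boldface letters stand for vectors and matrices, $\mathbf e_i$ is the $i$th unit vector, and $\|\cdot\|$ is the Euclidean or spectral norm. We write $\lambda_{\min}(\mathbf A,\mathbf B)$ for the least generalized eigenvalue. The optimal value of a problem is $\operatorname{val}(\cdot)$, which is $+\infty$ if the problem is infeasible. The homogenization of $g(\mathbf x)=\mathbf x^T\mathbf{Bx}+2\mathbf d^T\mathbf x+\alpha$ is $g^H(\mathbf z,s)=\mathbf z^T\mathbf{Bz}+2s\,\mathbf d^T\mathbf z+\alpha s^2$, and $\mathcal M(g)$ is the symmetric matrix of $g^H$.

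## 2. Problem Formulation and Preliminaries

### 2.1. The Two Decision Problems

We assume throughout that $X\neq\emptyset$ and $\mathcal M(f_2)\succ\mathbf 0$. Consider

$$\text{(H)}\qquad \min\{f_1^H(\mathbf z,s): f_2^H(\mathbf z,s)=1,\ g_i^H(\mathbf z,s)\le0,\ i=1,\dots,m\},$$

and let $(\mathrm H_0)$ be (H) with the additional constraint $s=0$. By [5, Theorem 3.2], the infimum of (QCRQ) is attained whenever

$$\operatorname{val}(\mathrm H)<\operatorname{val}(\mathrm H_0).\tag{BT}$$

Feasible points of (H) with $s\ne0$ correspond to the points $\mathbf z/s$ of $X$. Hence $\operatorname{val}(\mathrm H)=\min\{\operatorname{val}(\mathrm{QCRQ}),\operatorname{val}(\mathrm H_0)\}$, and

$$\text{(BT) holds}\iff f(\mathbf x)<\operatorname{val}(\mathrm H_0)\ \text{ for some }\mathbf x\in X.\tag{1}$$

Given rational data, we ask whether the infimum is attained and whether (BT) holds. Nonemptiness of $X$ is a promise, and all our reductions keep it.

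### 2.2. Representations of the Feasible Set

Condition (BT) depends on the inequalities used to describe $X$. For a polyhedron $X=\{\mathbf x:h_i(\mathbf x)\ge0\ \forall i\}$, with $h_i$ affine, we consider three representations.

- **(L)** The inequalities $-h_i\le0$.
- **(Q)** If all constraints come in pairs $\ell\le\mathbf a^T\mathbf x\le u$, the inequalities $(\mathbf a^T\mathbf x-\ell)(\mathbf a^T\mathbf x-u)\le0$.
- **(R)** The inequalities $-h_i\le 0$ together with all products $-h_ih_j\le0$, as in the reformulation-linearization technique [19].

We also consider the sets of [5, Theorem 3.6], represented as written:

$$X_B=\{\mathbf x:\ell_i\le\|\mathbf L_i\mathbf x\|^2\le u_i,\ i=1,\dots,p\},\qquad 0\le\ell_i\le u_i<\infty.$$

Call a representation *faithful* if, for every feasible $\mathbf z$ of $(\mathrm H_0)$, the set $X$ contains a ray with direction $\mathbf z$ or $-\mathbf z$. This is a simple variant of closedness at infinity [17]. Setting $s=0$ in the homogenized constraints shows that (Q), (R) and the representation of $X_B$ are faithful.

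**Lemma 2.1.** *For a faithful representation, $\operatorname{val}(\mathrm{QCRQ})=\operatorname{val}(\mathrm H)$, and the infimum is attained if and only if $f(\mathbf x)\le\operatorname{val}(\mathrm H_0)$ for some $\mathbf x\in X$. If (BT) holds for some quadratic representation of $X$, it holds for every faithful one.*

**Proof.** Limits along rays give $\operatorname{val}(\mathrm{QCRQ})\le\operatorname{val}(\mathrm H_0)$. This proves the first claim and the "only if" part of the second. If $f(\mathbf x)\le\operatorname{val}(\mathrm H_0)$, then either $\mathbf x$ is optimal or (BT) holds by (1).

The direction of a ray in $X$ satisfies $g^H(\mathbf z,0)\le0$ for every quadratic $g$ that is nonpositive on $X$. Thus a faithful representation has the largest possible $\operatorname{val}(\mathrm H_0)$, and (1) gives the last claim. □

In particular, no quadratic representation of a polyhedron satisfies (BT) more often than (R).

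### 2.3. Complexity Classes and Two Tools

Hardness refers to polynomial-time many-one reductions. The class $\Delta_2^p$ consists of the problems solvable in polynomial time with an NP oracle. Its subclass $\Theta_2^p$ allows logarithmically many queries or, equivalently, polynomially many nonadaptive ones [7]. The classes $\exists\mathbb R$, $\exists\forall\mathbb R$ and $\forall\exists\mathbb R$ consist of the problems reducible to deciding sentences over the reals with the indicated quantifier blocks [18]. The class $\mathrm P^{\exists\mathbb R}$ is polynomial time with an $\exists\mathbb R$ oracle.

**Lemma 2.2.** *Let $\mathbf Q$ be a symmetric integer matrix and let $c>\max_i\sum_j|Q_{ij}|$ be an integer. One can find in polynomial time an integer matrix $\mathbf M$ of full column rank with $\mathbf M^T\mathbf M=\mathbf Q+c\mathbf I$. If $c$ is polynomially bounded, $\mathbf M$ can be taken with entries $0,\pm1$.*

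**Proof.** The form $\mathbf w^T(\mathbf Q+c\mathbf I)\mathbf w$ equals

$$\sum_{i<j}|Q_{ij}|\,(w_i+\operatorname{sgn}(Q_{ij})w_j)^2+\sum_i\Big(c+Q_{ii}-\sum_{j\ne i}|Q_{ij}|\Big)w_i^2 .$$

The binary expansion of each weight expresses it as a sum of logarithmically many squares. For small weights, repeat rows instead. □

Adding a constant to $f$ affects neither decision problem. Hence any objective $f_1(\mathbf x)/(\|\mathbf x\|^2+1)$ with $\mathcal M(f_1)$ integer may be regarded as a TLS objective.

The second tool is Krentel's argument [11]. Fix an input to a polynomial-time oracle machine. We may assume that the machine respects its time bound and asks exactly $r$ queries, whatever the answers. Call an answer string $\omega\in\{0,1\}^r$ *sound* if, in the run with these answers, every answer 1 ("yes") is correct. Let $V_+$ consist of $0$ and the binary numbers $1\omega$ for which $\omega$ is sound and leads to acceptance. Define $V_-$ in the same way with rejection.

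**Lemma 2.3.** *If the input is accepted, then $\max V_+>\max V_-$. Otherwise $\max V_+<\max V_-$.*

**Proof.** At the first position where a sound string differs from the correct string, both runs ask the same query. The sound string answers it wrongly, and hence with 0. So the correct string is the largest sound string. □

## 3. Lower Bounds for Nonnegative Total Least Squares

In this section we study

$$\text{(NTLS)}\qquad\inf\left\{\frac{\|\mathbf{Ax}-\mathbf b\|^2}{\|\mathbf x\|^2+1}:\ \mathbf x\ge\mathbf 0\right\}$$

with representation (R). For a symmetric matrix $\mathbf Q$, put

$$\mu(\mathbf Q)=\min\{\mathbf w^T\mathbf{Qw}:\mathbf w\ge\mathbf 0,\ \|\mathbf w\|=1\}.\tag{2}$$

An instance of (NTLS) is specified by a matrix $\mathbf M$ and a distinguished coordinate $s$ of $\mathbf w$. The column of $s$ is $-\mathbf b$, and the other columns form $\mathbf A$. Up to the sign of $\mathbf w$, problem (H) is then (2) with $\mathbf Q=\mathbf M^T\mathbf M$. By Lemma 2.1,

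$$\begin{aligned}\text{the infimum is attained}&\iff\text{some minimizer of (2) has }s>0,\\ \text{(BT) holds}&\iff\text{every minimizer of (2) has }s>0.\end{aligned}\tag{3}$$

### 3.1. An Example with Exponentially Many Alternations

We begin with a spherical variant of the Motzkin–Straus encoding [14]. For a graph $G$ on $N$ vertices with adjacency matrix $\mathbf B$, let $\mathbf Q_G=(N+1)\mathbf B-\mathbf J$, where $\mathbf J$ is the all-ones matrix. Let $\alpha(G)$ be the independence number.

**Lemma 3.1.** *If $\mathbf Q$ is symmetric and $\|\mathbf Q-\mathbf Q_G-c\mathbf I\|<1/2$, then the support of every minimizer of (2) is a maximum independent set. If $\mathbf Q=\mathbf Q_G+c\mathbf I$, then $\mu(\mathbf Q)=c-\alpha(G)$, and the minimizers are exactly the normalized indicator vectors of these sets.*

**Proof.** We may take $c=0$. A minimizer with support $I$ is a local, and hence global, minimizer of the Rayleigh quotient of the principal submatrix $\mathbf Q_I$. So $\mu(\mathbf Q)=\lambda_{\min}(\mathbf Q_I)$.

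On nonnegative unit vectors $\mathbf w^T\mathbf Q_G\mathbf w\ge-N$, whence $\mu(\mathbf Q)>-N-\frac12$. If $I$ contained an edge $ij$, the vector $\mathbf e_i-\mathbf e_j$ would give $\lambda_{\min}(\mathbf Q_I)<-N-\frac12$. Thus $I$ is independent, $(\mathbf Q_G)_I=-\mathbf J$, and $\mu(\mathbf Q)>-|I|-\frac12$.

The normalized indicator of a maximum independent set gives $\mu(\mathbf Q)<-\alpha(G)+\frac12$. Hence $|I|=\alpha(G)$. The last claim follows because the least eigenvalue of $-\mathbf J$ is simple and has a constant eigenvector. □

An *eigenvalue test of order $D$ and degree $d\ge1$* is a comparison ($<$, $\le$ or $=$) of the $i$th generalized eigenvalue of a pair $(\mathbf P_1,\mathbf P_2)$ with the $j$th of a pair $(\mathbf P_3,\mathbf P_4)$. The four matrices are symmetric of order at most $D$, their entries are polynomials of degree at most $d$ in $(\mathbf A,\mathbf b)$, and $\mathbf P_2,\mathbf P_4$ are positive definite for all data. For a fixed feasible set and base point, the explicit TLS conditions in [4, 5, 9] are single tests with $D\le n+1$ and $d=2$.

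**Theorem 3.2.** *For every $k\ge1$ there is a family of instances of (NTLS) with $n=2k$ unknowns, in which one entry of $\mathbf A$ equals $t$ and all other data are fixed integers, such that for $t\in\{0,1,\dots,2^k-1\}$:*

*(i) if $t$ is odd, then (BT) holds;*

*(ii) if $t$ is even, then the infimum is not attained.*

*Consequently, a Boolean combination of eigenvalue tests of order $D$ and degree $d$ that characterizes attainment for all instances of this size contains at least $(2^{n/2}-1)/(16D^2d)$ tests.*

**Proof.** Let $G$ have the vertices $p_0,\dots,p_{k-1},q_0,\dots,q_{k-1},u$ and the edges $p_iq_i$. We use the same names for the coordinates of $\mathbf w$ and set $s=p_0$. Apply Lemma 2.2 to $\mathbf Q_G$, and append to the resulting matrix the row

$$tu-\sum_{i=0}^{k-1}2^ip_i .$$

By Lemma 3.1, the minimizers before this row is added are the normalizations of the vectors with $u=1$, $p_i\in\{0,1\}$ and $q_i=1-p_i$. The new row vanishes at exactly one of them, namely the one whose $p_i$ are the binary digits of $t$. This vector is therefore the unique minimizer afterwards, and (3) gives (i) and (ii).

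Now restrict one test to this family, with $t$ real, and put

$$\chi(\lambda,t)=\det(\mathbf P_1-\lambda\mathbf P_2)\det(\mathbf P_3-\lambda\mathbf P_4).$$

Its degrees in $\lambda$ and $t$ are at most $2D$ and $2Dd$. Its leading coefficient in $\lambda$ never vanishes, and its roots are real. Let $\chi_0$ be the product of its distinct irreducible factors that involve $\lambda$. The resultant of $\chi_0$ and $\partial\chi_0/\partial\lambda$ is a nonzero polynomial in $t$ of degree at most $8D^2d$.

On an interval without zeros of this resultant, the roots of $\chi$ form disjoint continuous branches. Each ordered eigenvalue follows one branch, so the outcome of the test is constant there. By (i) and (ii), each of the intervals $[0,1],\dots,[2^k-2,2^k-1]$ must contain a zero of the resultant of some test. A zero lies in at most two of these intervals, and the bound follows. □

### 3.2. Hardness for $\Delta_2^p$

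Theorem 3.2 concerns criteria of a prescribed form. To treat arbitrary criteria, we encode in (2) the value of a feasible 0–1 problem

$$\mathrm{OPT}=\max\{\mathbf c^T\boldsymbol\xi:\ \mathbf a^T\boldsymbol\xi=0,\ \boldsymbol\xi=(\xi_0,\dots,\xi_k)\in\{0,1\}^{k+1},\ \xi_0=1\},\tag{4}$$

where $\mathbf a$ and $\mathbf c\ge\mathbf 0$ are integer vectors. After changing the sign of $\mathbf a$ and reordering $\xi_1,\dots,\xi_k$, we may assume that $a_0\ge0$ and that the negative entries of $\mathbf a$ come last.

Subset sum reductions for quadratic problems on the orthant go back to [15]. Running sums are a known way to make such reductions sparse (see, e.g., [6]), and chains of halvings are a standard way to avoid large coefficients. The additional difficulty here is that equations can only be penalized, with unit weights, and that every auxiliary variable enters the denominator.

Let $\Lambda\ge\max\{1,\|\mathbf a\|_1+\|\mathbf c\|_1\}$. For a positive integer $T$, put

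$$\eta=2^{-T},\qquad\delta=\eta^2,\qquad\tau=(k+1)(T+1).$$

Choose $T=O(\log(k+2)+\log\Lambda)$ so that $\eta\tau^4\Lambda^2$ is below a sufficiently small absolute constant. Call a matrix *narrow* if its entries are $0,\pm1$ and each row has at most three nonzero entries, all within ten consecutive columns.

**Lemma 3.3.** *One can construct in polynomial time a narrow matrix $\mathbf M$ with first column $-\mathbf e_1$ such that*

$$K+2\eta\,\mathrm{OPT}\ \le\ \frac{\gamma}{\mu(\mathbf M^T\mathbf M)}\ <\ K+2\eta\,\mathrm{OPT}+\eta,\tag{5}$$

*where $K,\gamma>0$ depend only on $k$ and $T$. Every minimizer of (2) for $\mathbf M^T\mathbf M$ has a positive first coordinate.*

**Proof.** All constants hidden in $O(\cdot)$ are absolute.

*Construction.* Write $\eta a_i=\sum_{j=0}^Ta_{ij}2^{-j}$ and $\eta c_i=\sum_{j=0}^Tc_{ij}2^{-j}$, with $a_{ij}\in\{0,\operatorname{sgn}a_i\}$ and $c_{ij}\in\{0,1\}$. Identify the steps $t=1,\dots,\tau$ with the pairs $(i,j)$, $0\le i\le k$, $0\le j\le T$, in lexicographic order. The coordinates of $\mathbf w$ are, in order,

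$$s_0;\qquad(s_t,p_t,p_t',q_t,q_t',u_t,v_t)_{t=1}^{\tau};\qquad y;\qquad(d_j,d_j')_{j=1}^{2T}.$$

We list the rows of $\mathbf M$ as linear forms, with $u_0=v_0=0$. Every step $t=(i,j)$ contributes

$$s_t-s_{t-1},\quad p_t-p_t',\quad q_t-q_t',\quad u_t-u_{t-1}-a_{ij}p_t,\quad v_t-v_{t-1}-c_{ij}p_t,$$

and also

$$p_t+q_t-s_t\quad\text{if }j=0,\qquad\qquad p_t+p_t'-p_{t-1},\quad q_t+q_t'-q_{t-1}\quad\text{if }j>0 .$$

Next come the three rows $q_1$, $u_\tau$ and $y-s_\tau-v_\tau$. Finally, with $d_0$ standing for $s_\tau$, there are the *tail rows*

$$d_j+d_j'-d_{j-1},\quad d_j-d_j'\quad(j=1,\dots,2T),\qquad d_{2T}.$$

This matrix is narrow, and $s_0$ occurs only in its first row, with coefficient $-1$.

Let $\gamma$ be the least sum of squares of the tail rows over $d_j,d_j'\ge0$ when $d_0=1$, and let $\mathbf d^*$ attain it. These rows cannot all vanish, so $\gamma>0$. The choice $d_j=d_j'=2^{-j}$ gives $\gamma\le\delta^2$. By homogeneity,

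$$\|\mathbf{Mw}\|^2\ge\gamma s_\tau^2\qquad\text{for all }\mathbf w\ge\mathbf 0.\tag{6}$$

*Ideal vectors.* For $\boldsymbol\xi\in[0,1]^{k+1}$ with $\xi_0=1$, define $\mathbf w(\boldsymbol\xi)$ as follows. Set $s_0=\dots=s_\tau=1$ and

$$p_t=p_t'=2^{-j}\xi_i,\qquad q_t=q_t'=2^{-j}(1-\xi_i)\qquad\text{for }t=(i,j).$$

Set $u_t=u_{t-1}+a_{ij}p_t$, $v_t=v_{t-1}+c_{ij}p_t$ and $y=1+v_\tau$, and take the tail $\mathbf d^*$. Then $u_\tau=\eta\,\mathbf a^T\boldsymbol\xi$, $v_\tau=\eta\,\mathbf c^T\boldsymbol\xi$ and $|u_t|,|v_t|\le\eta\Lambda$.

Put $\kappa=2\sum_{j=0}^T4^{-j}\ge2$ and $K=\tau+2+\kappa(k+1)+\|\mathbf d^*\|^2$. Summing the squares of the coordinates gives

$$\|\mathbf w(\boldsymbol\xi)\|^2=K-2\kappa\sum_i\xi_i(1-\xi_i)+2\eta\,\mathbf c^T\boldsymbol\xi+E,\qquad0\le E\le(2\tau+1)\Lambda^2\eta^2.\tag{7}$$

Suppose $\boldsymbol\xi$ is optimal for (4). The sequence $u_t$ first increases and then decreases to $u_\tau=0$, so $\mathbf w(\boldsymbol\xi)\ge\mathbf 0$. All rows outside the tail vanish, so $\|\mathbf{Mw}(\boldsymbol\xi)\|^2=\gamma$. Writing $\mu=\mu(\mathbf M^T\mathbf M)$, we obtain

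$$\mu\le\frac{\gamma}{K+2\eta\,\mathrm{OPT}}\le\delta^2.\tag{8}$$

*Minimizers are nearly ideal.* Let $\mathbf w$ be a minimizer of (2), and let $s=s_0\in[0,1]$. By (8), every row has absolute value at most $\delta$ at $\mathbf w$. In particular, $|s_t-s|\le\tau\delta$. Choose $\boldsymbol\xi\in[0,1]^{k+1}$ with $\xi_0=1$ and $s\xi_i=\min\{p_{(i,0)},s\}$ for $i\ge1$.

At a step $t=(i,0)$ we have $p_t+q_t=s+O(\tau\delta)$ and $p_t,q_t\ge0$. Hence

$$p_t=s\xi_i+O(\tau\delta),\qquad q_t=s(1-\xi_i)+O(\tau\delta).$$

For $i=0$ this uses the row $q_1$.

At a step with $j>0$, both $p_t$ and $p_t'$ are within $\delta$ of $p_{t-1}/2$. They are therefore within $2\delta$ of $2^{-j}p_{(i,0)}$. The same argument applies to $q_t,q_t'$, to the tail of $\mathbf w$, and to $\mathbf d^*$. The errors in $u_t$, $v_t$ and $y$ are sums of $O(\tau)$ terms of size $O(\tau\delta)$. Altogether,

$$\|\mathbf w-s\,\mathbf w(\boldsymbol\xi)\|_\infty=O(\tau^2\delta).\tag{9}$$

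The vector $\mathbf w(\boldsymbol\xi)$ has $O(\tau)$ coordinates, each of absolute value at most 2. Since $\|\mathbf w\|=1$, it follows that

$$s\,\|\mathbf w(\boldsymbol\xi)\|=1+O(\tau^3\delta),\qquad s>0,\qquad1/s=O(\tau).$$

Thus $s_\tau=s(1+O(\tau^2\delta))$. By (6), $\mu>0$ and

$$\gamma/\mu\le s_\tau^{-2}=\|\mathbf w(\boldsymbol\xi)\|^2+O(\tau^4\eta^2).\tag{10}$$

*Rounding.* The row $u_\tau$ and (9) give $s\eta\,|\mathbf a^T\boldsymbol\xi|=O(\tau^2\delta)$. So $|\mathbf a^T\boldsymbol\xi|=O(\tau^3\eta)<\frac12$. Let $\hat{\boldsymbol\xi}$ be a nearest 0–1 vector to $\boldsymbol\xi$, and let $\rho=\|\boldsymbol\xi-\hat{\boldsymbol\xi}\|_1$.

If $\mathbf a^T\hat{\boldsymbol\xi}=0$, then $\mathbf c^T\boldsymbol\xi\le\mathrm{OPT}+\Lambda\rho$. Otherwise integrality gives $\Lambda\rho>\frac12$, and $\mathbf c^T\boldsymbol\xi\le\Lambda\le2\Lambda^2\rho$. In both cases $\mathbf c^T\boldsymbol\xi\le\mathrm{OPT}+2\Lambda^2\rho$. Also $\sum_i\xi_i(1-\xi_i)\ge\rho/2$. Substituting in (7) and (10), we get

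$$\gamma/\mu\le K+2\eta\,\mathrm{OPT}+(4\eta\Lambda^2-2)\rho+O(\tau^4\Lambda^2\eta^2)<K+2\eta\,\mathrm{OPT}+\eta.$$

Together with (8), this proves (5). □

**Theorem 3.4.** *For (NTLS), deciding attainment and checking (BT) with representation (R) are both $\Delta_2^p$-hard, even if $\mathbf A$ is narrow and $\mathbf b=\mathbf e_1$.*

**Proof.** Take a polynomial-time machine with an NP oracle, an input, and the sets $V_\pm$ of Lemma 2.3. Membership in $V_\pm$ has short certificates. By the Cook–Levin construction, each set is the projection onto $r+1$ variables of the satisfying assignments of a 3-CNF formula computable in polynomial time.

Replace every clause by the equation

$$(\text{sum of its three literals})-(\text{sum of two new 0–1 variables})-1=0 .$$

The left sides are integers in $[-3,2]$. Multiplying the equations by distinct powers of 4 and adding them therefore gives one equivalent equation. Its constant term becomes the coefficient of $\xi_0$. Thus $\max V_+$ and $\max V_-$ are the values of two feasible problems of the form (4). After padding, we can use the same $k$, $\Lambda$ and $T$ for both.

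Let $\mathbf M_\pm$ be the matrices from Lemma 3.3, and let $\mu_\pm=\mu(\mathbf M_\pm^T\mathbf M_\pm)$. Take $\mathbf M=\operatorname{diag}(\mathbf M_+,\mathbf M_-)$ with the first coordinate as $s$. Then $\mathbf A$ is narrow and $\mathbf b=\mathbf e_1$.

If the input is accepted, (5) gives $\mu_+<\mu_-$. Every minimizer of (2) then vanishes on the second block, and has $s>0$ by Lemma 3.3. By (3), condition (BT) holds and the infimum is attained.

If the input is rejected, then $\mu_-<\mu_+$, and every minimizer vanishes on the first block. The infimum is not attained, and (BT) fails. □

**Corollary 3.5.** *Unless $\mathrm{NP}=\mathrm{coNP}$, neither the existence nor the nonexistence of a solution to (NTLS) has certificates verifiable in polynomial time. Unless $\Theta_2^p=\Delta_2^p$, existence cannot be decided in polynomial time from the answers to a nonadaptive list of NP and coNP questions.*

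**Proof.** The class $\Delta_2^p$ contains NP and coNP, and a procedure of the second kind places the problem in $\Theta_2^p$. □

The second statement covers criteria that use polynomially many copositivity tests [15], on rational matrices computed from the data in polynomial time.

### 3.3. Hardness under Perturbations of the Data

The values compared in Theorem 3.4 are exponentially close. The problem remains hard for a class containing NP and coNP when the answer is insensitive to inverse-polynomial errors in the data.

**Theorem 3.6.** *Both problems in Theorem 3.4 are $\Theta_2^p$-hard on instances in which $\mathbf M=(\mathbf A,-\mathbf b)$ has entries $0,\pm1$ and both answers are unchanged by every perturbation of $\mathbf M$ of norm at most $1/(5\|\mathbf M\|)$.*

**Proof.** Deciding whether one graph has vertex cover number at most that of another is $\Theta_2^p$-complete [20]. After padding the graphs to the same order, this is the question whether $\alpha(G_1)\ge\alpha(G_2)$.

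Build $G$ from two sides. The first consists of two disjoint copies of $G_1$ and an additional vertex $s$. The second consists of two disjoint copies of $G_2$. Join every vertex of the first side to every vertex of the second. Then $\alpha(G)=\max\{2\alpha(G_1)+1,\,2\alpha(G_2)\}$. The vertex $s$ belongs to every maximum independent set if $\alpha(G_1)\ge\alpha(G_2)$, and to none otherwise.

Apply Lemma 2.2 to $\mathbf Q_G$. A perturbation of the stated size changes $\mathbf M^T\mathbf M$ by at most $\frac25+\frac1{25}<\frac12$ in norm. The result follows from Lemma 3.1 and (3). □

## 4. Linear Constraints and the Cost of a Better Representation

We now prove matching upper bounds. For a rational polyhedral cone $C\subseteq\mathbb R^{n+1}$, let $\lambda(C)$ be the minimum of $f_1^H/f_2^H$ over $C\setminus\{\mathbf 0\}$. We set $\lambda(\{\mathbf 0\})=+\infty$; this case is recognized by linear programming.

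Call an integer polynomial *small* if its degree and the bit size of its coefficients are polynomial in the input size. We use two standard estimates, which follow from root bounds and resultants (see [3]). Distinct roots of nonzero small polynomials differ by at least $2^{-\mathrm{poly}}$. A nonzero value of a small polynomial at such a root has absolute value between $2^{-\mathrm{poly}}$ and $2^{\mathrm{poly}}$.

**Lemma 4.1.** *Let $C\ne\{\mathbf 0\}$ be a rational polyhedral cone, and let $X$ be a rational polyhedron.*

*(i) $\lambda(C)$ is a root of a nonzero small polynomial.*

*(ii) For rational $\lambda$, deciding whether $\lambda(C)\le\lambda$ is in NP.*

*(iii) If $f$ attains its infimum over $X$, it does so at a point with $\|\mathbf x\|_\infty\le R$, where $R=2^{\mathrm{poly}}$ depends only on the input size.*

**Proof.** (i) Let $\mathbf w$ be a minimizer. Let $\mathbf U$ be an integer basis, of polynomial size, for the subspace on which the constraints active at $\mathbf w$ vanish. Put

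$$\mathbf N(\lambda)=\mathbf U^T(\mathcal M(f_1)-\lambda\mathcal M(f_2))\mathbf U .$$

The vector $\mathbf w$ is a local minimizer of the ratio on this subspace, so $\mathbf w\in\mathbf U\ker\mathbf N(\lambda(C))$. The polynomial $\det\mathbf N(\lambda)$ is nonzero because $\mathcal M(f_2)\succ\mathbf 0$. It is small once denominators are cleared.

(ii) Guess an index $j$ and a sign. Ask whether $f_1^H-\lambda f_2^H\le0$ somewhere on the polytope $\{\mathbf w\in C:\|\mathbf w\|_\infty\le1,\ w_j=\pm1\}$. This decision version of quadratic programming is in NP [21].

(iii) Intersect $X$ with an orthant containing a minimizer, so that $X$ contains no line. Choose a minimizer $\mathbf x$ with a maximal set of active constraints. Put $\lambda=f(\mathbf x)$, and define $\mathbf U$ and $\mathbf N$ as above for $\mathbf w=(\mathbf x,1)$ and the homogenized linear constraints.

If $\dim\ker\mathbf N(\lambda)\ge2$, then $\mathbf U\ker\mathbf N(\lambda)$ contains a nonzero vector $(\mathbf d,0)$. Along $\mathbf x+\mathbb R\mathbf d$ we have $f=\lambda$, and active constraints remain active. Since $X$ contains no line, another constraint becomes active at a feasible point, a contradiction.

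So the kernel is one-dimensional and is spanned by a column of the adjugate of $\mathbf N(\lambda)$. Each $x_j$ is therefore a quotient of values of small polynomials at the root $\lambda$ of $\det\mathbf N$. This gives the bound. □

**Theorem 4.2.** *Let $X$ be a nonempty rational polyhedron.*

*(i) With representation (L), condition (BT) can be checked in polynomial time.*

*(ii) If all constraints are two-sided, then checking (BT) with representation (Q) and deciding attainment are NP-complete. Hardness holds for TLS over $[-1,1]^{n-1}\times\mathbb R$.*

*(iii) Checking (BT) with representation (R) and deciding attainment are $\Delta_2^p$-complete. Hardness holds for (NTLS) with narrow $\mathbf A$ and $\mathbf b=\mathbf e_1$.*

**Proof.** Let $C$ and $C_R$ be the closed cones generated by $X\times\{1\}$ and $(X\cap[-R,R]^n)\times\{1\}$. If the latter set is empty, put $C_R=\{\mathbf 0\}$. Then $\operatorname{val}(\mathrm{QCRQ})=\lambda(C)$. By Lemma 4.1(iii), the infimum is attained if and only if $\lambda(C_R)=\lambda(C)$.

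The number $\lambda_0=\operatorname{val}(\mathrm H_0)$ equals $\lambda(\mathbb R^n\times\{0\})$ for (L), and $\lambda(C\cap\{s=0\})$ for (Q) and (R). By Lemma 4.1(i), there is a known $\sigma=2^{-\mathrm{poly}}$ such that distinct finite numbers among $\lambda(C),\lambda(C_R),\lambda_0$ differ by more than $\sigma$.

If $\lambda_0=+\infty$, both answers are positive, so assume it is finite. For (L) and (Q), the cone defining $\lambda_0$ is a subspace. Bisection with tests of positive definiteness then yields, in polynomial time, rational numbers with

$$\lambda_0-\sigma<\lambda^-<\lambda_0<\lambda^+<\lambda_0+\sigma .$$

(i) By (1) and the choice of $\sigma$, (BT) holds if and only if $f_1-\lambda^-f_2\le0$ somewhere on $X$. Since $\lambda^-<\lambda(\mathbb R^n\times\{0\})$, this function is strictly convex. Convex quadratic programs are solvable exactly in polynomial time [10].

(ii) Condition (BT) is equivalent to $\lambda(C)\le\lambda^-$. By Lemmas 2.1 and 4.1(iii), attainment is equivalent to $\lambda(C_R)\le\lambda_0$, and hence to $\lambda(C_R)\le\lambda^+$. Both questions are in NP by Lemma 4.1(ii).

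For hardness, take a graph with edge set $\mathcal E$ and an integer $\theta$. For $\mathbf x=(\mathbf y,t)\in[-1,1]^{n-1}\times\mathbb R$, let

$$f(\mathbf x)=\frac{4\theta-1-\sum_{ij\in\mathcal E}(y_i-y_j)^2}{\|\mathbf x\|^2+1}.$$

Then $\lambda_0=0$. The numerator is concave, so it is minimized at a vertex of the cube. If there is a cut with at least $\theta$ edges, then $f$ takes a negative value and (BT) holds. Otherwise $f>0$ on $X$ and the infimum 0 is not attained. Lemma 2.2 converts $f$ to TLS form.

(iii) Binary search with the NP oracle of Lemma 4.1(ii) determines the finite numbers among $\lambda(C)$, $\lambda(C_R)$ and $\lambda_0$ to within $\sigma/4$. This decides both $\lambda(C)<\lambda_0$ and $\lambda(C_R)=\lambda(C)$. Hardness is Theorem 3.4. □

**Remark 4.3.** By [5, Theorem 4.4], passing from (L) to (Q) can only enlarge the set of instances that satisfy (BT). Parts (i) and (ii) show that it is NP-hard to recognize the instances gained. The best representation, (R), makes the sufficient condition as hard to check as attainment itself.

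## 5. Quadratic Constraints

We use two $\exists\mathbb R$-complete problems.

- **(E)** Do given integer polynomials of degree at most two have a common zero in $[-1,1]^k$? Hardness follows by rescaling the problem ETR-INV of [1].
- **(S)** Are given integer quadratic forms all positive at some point? This contains the problem of finding planar points with prescribed nonzero orientations of all triples, since orientation determinants are quadratic forms in the coordinates. That problem is $\exists\mathbb R$-complete by Mnëv's theorem [13]; see [12].

### 5.1. Bounds on Seminorms

**Theorem 5.1.** *For $X=X_B$, checking (BT) and deciding attainment are $\exists\mathbb R$-complete. Hardness holds when all $\ell_i$ vanish, so that $X$ is convex, and the objective is the fixed TLS function $(x_n^2+2)/(\|\mathbf x\|^2+1)$.*

**Proof.** Let $\mathbf A_1,\mathbf A_2$ be the matrices of the quadratic parts of $f_1,f_2$. Let $\mathbf F$ be a rational basis of $\bigcap_i\operatorname{Null}(\mathbf L_i)$. If this space is trivial, both answers are positive. Otherwise $\operatorname{val}(\mathrm H_0)=\lambda_{\min}(\mathbf F^T\mathbf A_1\mathbf F,\mathbf F^T\mathbf A_2\mathbf F)$. By Lemma 2.1, attainment is equivalent to the existence of $\mathbf x\in X$ and a square matrix $\mathbf Y$ with

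$$\mathbf F^T\big(f_2(\mathbf x)\mathbf A_1-f_1(\mathbf x)\mathbf A_2\big)\mathbf F=\mathbf{YY}^T .$$

By (1), condition (BT) is the same statement with $\mathbf Y$ invertible. Both are existential sentences.

For hardness, let $q_1,\dots,q_p$ be quadratic forms in $\mathbf y$, scaled to have integer matrices. Lemma 2.2 gives $c>0$ and matrices $\mathbf L_i$ of full column rank with $\|\mathbf L_i\mathbf y\|^2=c\|\mathbf y\|^2-q_i(\mathbf y)$. Put

$$X=\{(\mathbf y,x_n):\|\mathbf L_i\mathbf y\|^2\le c\ \ \forall i\}=\{(\mathbf y,x_n):q_i(\mathbf y)\ge c(\|\mathbf y\|^2-1)\ \ \forall i\}.$$

Then $\operatorname{val}(\mathrm H_0)=1$, and $f-1$ has the sign of $1-\|\mathbf y\|^2$.

By (1), condition (BT) holds if and only if $X$ contains a point with $\|\mathbf y\|>1$. By scaling, this means that all $q_i$ are positive at some point, which is problem (S).

Likewise, by Lemma 2.1, the infimum is attained if and only if all $q_i$ are nonnegative at some $\mathbf y\ne\mathbf 0$. Problem (E) with polynomials $e_i$ reduces to this question: add a homogenizing variable $y_0$ and take the forms $\pm e_i^H$ and $y_0^2-y_j^2$. □

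**Remark 5.2.** For $\mathbf x_0\in X_B$, let $\nu(\mathbf x_0)$ be the minimum of $f_1^H/f_2^H$ over the nonzero vectors of the form $(s\mathbf x_0+\mathbf{Fw},s)$. The eigenvalue condition in [5, Theorem 3.6] is $\nu(\mathbf x_0)<\operatorname{val}(\mathrm H_0)$, and it implies (BT). Since $\nu(\mathbf x_0)\le f(\mathbf x_0)$, (1) shows that (BT) holds exactly when this condition holds for *some* $\mathbf x_0$. The hardness of (BT) thus lies in the choice of $\mathbf x_0$.

In particular, the assertion in [5, Remark 3.8] that $\nu$ is independent of $\mathbf x_0$ is incorrect. For $X=\{\mathbf x\in\mathbb R^2:x_1^2\le4\}$ and the objective of Theorem 5.1, we have $\nu(0,0)=1$ and $\nu(2,0)=2/5$. Theorem 3.6 of [5] is not affected.

### 5.2. Arbitrary Quadratic Constraints

A *bounded program* minimizes $y_1$ over a nonempty subset of $[-1,1]^k$ defined by non-strict rational polynomial inequalities of degree at most four. New variables for monomials, which also lie in $[-1,1]$, reduce the degree to two.

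**Lemma 5.3.** *From two bounded programs with values $\alpha$ and $\beta$, one can construct in polynomial time a quadratically constrained TLS problem whose infimum is attained if and only if $\alpha\le\beta$, and which satisfies (BT) if and only if $\alpha<\beta$.*

**Proof.** We may assume that both programs have $k$ variables, with quadratic constraints $q_i\le0$ and $\tilde q_i\le0$ respectively. Let $\mathbf x=(\mathbf y,u,\tilde{\mathbf y},\tilde u,t)$, and define $X$ by

$$\begin{aligned}q_i(\mathbf y)&\le0,& y_j^2&\le1,&\|\mathbf y\|^2+u^2&=k,\\ \tilde q_i^H(\tilde{\mathbf y},t)&\le0,&\tilde y_j^2&\le t^2,&\|\tilde{\mathbf y}\|^2+\tilde u^2&=kt^2.\end{aligned}$$

Take $f(\mathbf x)=2(y_1+\tilde y_1t)/(\|\mathbf x\|^2+1)$. On $X$ the denominator equals $(k+1)(1+t^2)$. The minimum of $f$ for fixed $t$ is therefore

$$\frac2{k+1}\cdot\frac{\alpha+\beta t^2}{1+t^2}.$$

This function of $t$ attains its infimum exactly when $\alpha\le\beta$.

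In $(\mathrm H_0)$, the first line of constraints forces $\mathbf y=\mathbf 0$ and $u=0$. Hence $\operatorname{val}(\mathrm H_0)=2\beta/(k+1)$, and (1) shows that (BT) is equivalent to $\alpha<\beta$. Finally, apply Lemma 2.2. □

We also need a consequence of quantifier elimination [3, Theorem 14.16] and Cauchy's root bound. There is a polynomial $\pi$ with the following property.

**(B)** *Let a subset of $\mathbb R$ be defined by an $\exists\forall$ formula of length $L$ whose polynomials have integer coefficients and degree at most four. Then each of its nonzero boundary points has absolute value strictly between $2^{-2^{\pi(L)}}$ and $2^{2^{\pi(L)}}$.*

As is usual in this area (see [18]), we produce such numbers by polynomially many squaring equations.

**Theorem 5.4.** *For feasible instances with arbitrary quadratic constraints, the following problems and their complements are all polynomially equivalent:*

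*(a) checking (BT);*

*(b) deciding attainment for (QCRQ);*

*(c) deciding attainment for a linear objective with finite infimum.*

*They are $\mathrm P^{\exists\mathbb R}$-hard and belong to $\exists\forall\mathbb R\cap\forall\exists\mathbb R$. In (a) and (b), hardness holds for TLS objectives.*

**Proof.** We show that each problem is equivalent to comparing the values $\alpha,\beta$ of two bounded programs.

*Strict and weak comparison are equivalent.* The number $\alpha-\beta$ has an $\exists\forall$ definition. By (B), it is either zero or larger in absolute value than a number $\varepsilon\in(0,1)$ obtainable by repeated squaring. Hence

$$\alpha<\beta\iff\tfrac12(\alpha+\varepsilon)\le\tfrac12\beta,\qquad\quad\alpha\le\beta\iff\tfrac12\alpha<\tfrac12(\beta+\varepsilon).$$

The new quantities are again values of bounded programs. Exchanging the two programs shows that comparison is also equivalent to its complement. By Lemma 5.3, it reduces to both (a) and (b).

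*Problem (a) reduces to comparison.* The feasible sets of (H) and $(\mathrm H_0)$ lie in a ball of radius $2^{\mathrm{poly}}$. Rescale the variables into $[-1,1]$, and rescale the common objective to a function $\varphi$ with values in $(-1,1)$. In each problem, add a variable $\theta=\theta^2$, multiply the constraints by $\theta$, and minimize $y_1=\theta\varphi+1-\theta$. This replaces a value $+\infty$ by 1 and preserves the comparison.

*Problem (b) reduces to (c).* Minimize $t$ subject to $\mathbf x\in X$, $u=f_2(\mathbf x)$ and $f_1(\mathbf x)\le tu$.

*Problem (c) reduces to comparison.* We may take the objective to be $x_1$. Put $v(R)=\min\{x_1:\mathbf x\in X,\ \|\mathbf x\|_\infty\le R\}$. Apply (B) to the set of radii for which the cube meets $X$, and to the set of radii for which it contains a minimizer. This gives a doubly exponential $R_1$ whose cube meets $X$ and contains a minimizer if there is one.

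If there is no minimizer, the set $\{R:v(R)<v(R_1)\}$ is a nonempty ray. It has an $\exists\forall$ definition of polynomial length, so by (B) it contains a known doubly exponential number $R_2\ge R_1$. Thus the infimum is attained if and only if $v(R_1)\le v(R_2)$.

Generate $\varepsilon_i=1/R_i$ by squaring and substitute $\mathbf y=\varepsilon_2\mathbf x$. The constraints become $g_i^H(\mathbf y,\varepsilon_2)\le0$, together with $\pm\varepsilon_1y_j\le\varepsilon_2$ for the smaller cube. We obtain bounded programs with values $\varepsilon_2v(R_1)$ and $\varepsilon_2v(R_2)$.

This proves the equivalences. Attainment is by definition an $\exists\forall$ sentence, and equivalence with the complement gives the stated upper bound.

*Hardness.* Consider a polynomial-time machine with oracle (E), and pad its queries to a common format. A Boolean circuit computes, from the answer string $\omega$, the verdict and the coefficient bits of all $r$ queries. Its gates are quadratic equations in 0–1 variables.

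Soundness of $\omega$ is expressed by the equations $\omega_je_{ji}(\mathbf y^{(j)})=0$, with $\mathbf y^{(j)}\in[-1,1]^k$, where $e_{ji}$ is the $i$th polynomial of the $j$th query. The coefficients of $e_{ji}$ are linear in the circuit variables, so these equations have degree at most four. Add a leading bit $\omega_0$ with $\omega_j\le\omega_0$ for all $j$, and require acceptance when $\omega_0=1$.

The feasible binary numbers $\omega_0\omega$ now form $V_+$. Minimizing $-2^{-r-1}$ times this number is a bounded program with value $\alpha=-2^{-r-1}\max V_+$. Define $\beta$ from $V_-$ in the same way. By Lemma 2.3, $\alpha<\beta$ if the input is accepted, and $\alpha>\beta$ otherwise. Lemma 5.3 completes the proof. □

**Remark 5.5.** Problem (c) is the one shown to be strongly NP-hard in [2, Theorem 2.2]. By Theorem 5.4, it is not in $\exists\mathbb R$ unless that class is closed under complement, and it is not $\exists\forall\mathbb R$-hard unless $\exists\forall\mathbb R=\forall\exists\mathbb R$. We do not know whether it belongs to $\mathrm P^{\exists\mathbb R}$. The binary search of Section 4 does not apply, because the two values can be doubly exponentially close.
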